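# One Feature Is Enough: Measure-Valued Neural Networks as Universal Approximators of McKean–Vlasov Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure-valued neural network (MVNN) couples the agents of a population through $k$ learned averages. Existing approximation theorems either let $k$ grow with the accuracy or assume that the true interaction has few order parameters. We ask how large $k$ must be to reproduce the trajectories rather than the drift. With additive noise of any positive strength, the answer is $k=1$. An autonomous ReLU MVNN with one scalar feature can approximate the sample paths of any Lipschitz McKean–Vlasov equation on $\mathbb R^d$, on any finite time interval, uniformly over any compact set of initial laws. Without noise, the same holds in dimension $d\ge2$ for $L^1$-compact families of initial densities. It fails for arbitrary initial laws on a cube: there the worst-case $W_\infty$ error is of exact order $k^{-1/d}$, however large the networks are.

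## 1 Introduction

Large systems of interacting agents are often described by a few order parameters, such as a magnetization or a mean velocity. In the mean-field limit, a typical agent solves a McKean–Vlasov equation
$$
dX_t=b(X_t,\mu_t)\,dt+\sigma\,dB_t,\qquad \mu_t=\mathrm{Law}(X_t).\tag{1}
$$
Lyu, Yu and Schaeffer [1] learn such equations from particle data using MVNN drifts
$$
\hat b(x,\mu)=F\big(x,\langle g,\mu\rangle\big),\qquad \langle g,\mu\rangle=\int g\,d\mu\in\mathbb R^k,\tag{2}
$$
where $g$ is an embedding network and $F$ is an interaction network. These drifts are universal when $k$ is unrestricted [2], and $O(\epsilon^{-d})$ features approximate a Lipschitz drift on a cube to accuracy $\epsilon$ [1, Theorem 2.4]. To account for the success of small models, Assumption 1 of [1] postulates that the true drift depends on finitely many averages. The learned models, however, are mainly judged by simulating them. This suggests a different question: *how many features does an MVNN need to reproduce the flow of (1)?*

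The known results on the number of features concern functions rather than flows. For Deep Sets [3], which is (2) on empirical measures, universality on $N$ points requires $k\ge N$ when $d=1$ [4] and $k\ge d(N-1)$ in general [5]. Averaging neural operators are universal with one averaging operation, but it acts on an unrestricted number of channels [6]. On the dynamical side, recurrent networks with coupling of rank $k$ approximate $k$-dimensional systems [7]. The closest predecessor in spirit is the work of Fiedler and Poláčik [8]. They showed that a single nonlocal average in a scalar reaction–diffusion equation can produce center manifolds of large dimension with prescribed higher-order terms. That result is local near an equilibrium. We know of no earlier result that approximates a general measure-valued flow with a bounded number of features, or that rules this out.

Our construction draws on two established ideas. One is time multiplexing, in which a single node with delay lines emulates a network [9, 10]. The other is the use of oscillating inputs to extract information from a scalar output, as in extremum seeking [11]; see [12] for the effective interactions created by switching between nonlocal fields. An MVNN has no delay line, time input, or auxiliary state. Its one feature must therefore keep time and carry the information simultaneously.

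The results of this paper are the following.

- For $\sigma>0$, one feature suffices to approximate every Lipschitz McKean–Vlasov flow, uniformly over any compact set of initial laws. For $\sigma=0$ and $d\ge2$, it suffices for $L^1$-compact families of densities (Theorem 2.1).
- No fixed number of features suffices to make the drift regression loss small, even along the true trajectories (Proposition 2.3).
- For $\sigma=0$ and arbitrary initial laws on a cube, the optimal $W_\infty$ error is of order $k^{-1/d}$. The lower bound holds for one fixed drift and all choices of the two networks (Theorem 3.1).

## 2 Approximating McKean–Vlasov Flows with One Feature

Fix $T>0$ and a constant $\sigma\ge0$. Let $\mathcal P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment, with the metric $W_2$. A drift $b$ is *Lipschitz* if
$$
|b(x,\mu)-b(y,\nu)|\le L\big(|x-y|+W_2(\mu,\nu)\big).\tag{3}
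$$
Equation (1) then has a unique strong solution $X^{b,\mu}$ starting from $\xi\sim\mu$, where $\xi$ is independent of $B$. We write $\mu^b_t$ for its law at time $t$. Two drifts are compared using the same $\xi$ and the same $B$:
$$
D_K(b,b')=\sup_{\mu\in K}\big\|X^{b,\mu}-X^{b',\mu}\big\|_T,\qquad \|Y\|_t=\Big(\mathbb E\sup_{s\le t}|Y_s|^2\Big)^{1/2}.
$$
This is a pseudometric, and it bounds $W_2(\mu^b_t,\mu^{b'}_t)$ for $\mu\in K$ and $t\le T$. Let $\mathcal M_k$ be the class of drifts (2) with $F$ and $g$ globally Lipschitz. It contains every ReLU MVNN with $k$ features.

### 2.1 Universal Approximation

**Theorem 2.1 (Universality of One Feature).** *Let $b$ be a Lipschitz drift and let $K\subset\mathcal P_2$ be compact. Assume one of the following:*

*(i) $\sigma>0$;*

*(ii) $\sigma=0$, $d\ge2$, and the elements of $K$ have densities forming a relatively compact subset of $L^1(\mathbb R^d)$.*

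*Then for every $\epsilon>0$ there are ReLU networks $g:\mathbb R^d\to\mathbb R$ and $F:\mathbb R^d\times\mathbb R\to\mathbb R^d$ such that the drift (2) satisfies $D_K(b,\hat b)\le\epsilon$.*

The two cases are proved in Appendices C and D.

The same pair $(F,g)$ serves all initial laws in $K$. In case (i), $K$ may consist of all probability measures on a cube, so infinite-dimensional families of initial laws share the same value of the feature. Case (ii) covers the planar attraction–repulsion model of [1], started from annuli or disks with parameters in compact nondegenerate ranges.

The result also passes to particles. Consider the $N$-particle system with drift $\hat b$ and independent initial states of law $\mu\in K$. By the synchronous coupling estimate ([13] and [1, Appendix B]), each particle is within $\epsilon+CN^{-1/2}$ of a copy of $X^{b,\mu}$ in $\|\cdot\|_T$. The constant $C$ depends on the networks.

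### 2.2 Multiplexing through a Scalar Feature

Suppose that the feature $z_t=\langle g,\mu_t\rangle$ is increasing, so that it serves as a clock. Adding a small vector field $w$ to the drift changes the speed of this clock by $\langle w\cdot\nabla g,\mu_t\rangle$. We call $w$ a *probe*. If different probes act on different short intervals of $z$, the times spent in those intervals encode different statistics of $\mu_t$. A second vector field applied on the same interval is automatically weighted by the time spent there.

To make this precise, let $g$ be a smooth scalar function whose derivatives of orders one to three are bounded. Let $u,w_1,\dots,w_n$ be bounded Lipschitz vector fields, and let $a_0>0$. Define
$$
\begin{aligned}
z(\mu)&=\langle g,\mu\rangle, & a(\mu)&=\big\langle \tfrac{\sigma^2}{2}\Delta g+u\cdot\nabla g,\mu\big\rangle,\\
m_i(\mu)&=\langle w_i\cdot\nabla g,\mu\rangle, & r(\mu)&=\frac{m(\mu)}{\max\{a(\mu),a_0\}}.
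\end{aligned}\tag{4}
$$
These maps are Lipschitz on $\mathcal P_2$, and $r$ takes values in some ball $Q=\{|r|\le\varrho\}\subset\mathbb R^n$.

**Proposition 2.2 (Multiplexing).** *Let $K\subset\mathcal P_2$, let $G:\mathbb R^d\times\mathbb R\times Q\to\mathbb R^d$ be bounded and Lipschitz, and set*
$$
\bar b(x,\mu)=u(x)+G\big(x,z(\mu),r(\mu)\big).
$$
*Assume:*

*(H1) $G(x,z,r)\cdot\nabla g(x)=0$ for all $x,z,r$.*

*(H2) There are $z_1<z_2$ such that $G(\cdot,z,\cdot)=0$ for $z\le z_2$, and $a(\mu_t^{\bar b})\ge2a_0$ whenever $\mu\in K$, $t\le T$ and $z(\mu_t^{\bar b})\ge z_1$.*

*Then for every $\epsilon>0$ there is a bounded Lipschitz $F$ such that $\hat b(x,\mu)=F(x,\langle g,\mu\rangle)$ satisfies $D_K(\bar b,\hat b)\le\epsilon$.*

Appendix B contains the proof, which is an averaging argument over one fast phase (cf. [14]).

Under the probe $\sum_i\lambda_iw_i$, the time spent in an interval is proportional to $(1+\lambda\cdot r)^{-1}$. The averaged drift is therefore, up to a normalization close to one, a shallow network in $r$ with activation $s\mapsto1/(1+s)$.

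It remains to find a feature that increases, senses the whole population, and satisfies (H1). With noise, diffusion into a distant half-space drives the clock, while $G$ and $\nabla g$ occupy alternating thin stripes. Without noise, a small sample of the population is held in a lattice of small balls, and the other particles flow around them.

### 2.3 Comparison with the Learning Objective

The networks in [1] are trained by regression on the drift. The population version of that objective is
$$
\mathcal J_\mu(\hat b)=\int_0^T\!\!\int\big|\hat b(x,\mu_t^b)-b(x,\mu^b_t)\big|^2\,\mu^b_t(dx)\,dt .
$$

**Proposition 2.3 (Drift Regression Needs Many Features).** *Let $\sigma>0$ and $k\ge1$. There are a Lipschitz drift $b$, a compact set $K\subset\mathcal P_2$ and $c>0$ such that $\sup_{\mu\in K}\mathcal J_\mu(\hat b)\ge c$ for all $\hat b\in\mathcal M_k$.*

The proof is in Appendix E.

For this system, Theorem 2.1 gives arbitrarily accurate trajectories with one feature, although $k$ features cannot fit the drift. Accurate simulations alone therefore certify neither the learned drift nor the number of order parameters of the true system.

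## 3 Deterministic Dynamics with Arbitrary Initial Laws

We now show that case (ii) of Theorem 2.1 needs a restriction on the initial laws. Let $\sigma=0$ and $\Omega=[0,1]^d$. For $1\le p\le\infty$, define
$$
\mathcal E_{k,p}(b)=\inf_{\hat b\in\mathcal M_k}\ \sup_{\mu\in\mathcal P(\Omega)}\ \sup_{t\le T}\ W_p\big(\mu^b_t,\mu_t^{\hat b}\big).
$$
Both flows are continuous in the initial law and $W_p$ is weakly lower semicontinuous. The supremum is therefore unchanged if $\mu$ ranges only over empirical measures, that is, over finite particle systems.

**Theorem 3.1 (Sharp Rate without Noise).** *Let $\sigma=0$ and $d\ge1$.*

*(a) For every Lipschitz drift $b$ there is $C=C(b,d,T)$ such that $\mathcal E_{k,\infty}(b)\le Ck^{-1/d}$ for all $k\ge1$.*

*(b) There are a bounded drift $b^\dagger$, satisfying (3) even with $W_1$ in place of $W_2$, and $c=c(d,T)>0$ such that*
$$
\mathcal E_{k,p}(b^\dagger)\ge c\,k^{-1/d-1/p}\qquad\text{for all }k\ge1,\ 1\le p\le\infty .
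$$
*In particular, $\mathcal E_{k,\infty}(b^\dagger)\asymp k^{-1/d}$.*

The proof is in Appendix F.

Section 2 shows that a lower bound for drifts need not give a lower bound for flows, so a dynamical obstruction is required. Ours is topological. If the true system has a stable equilibrium of $n$ particles, every sufficiently accurate approximation has an exact equilibrium nearby. When $n>k+1$, the masses of these particles can be changed without changing the $k$ features. The MVNN then has stationary states from which the true system moves away.

Together, the two theorems reveal a discontinuity at zero noise. For the drift $b^\dagger$ and initial laws in $\mathcal P(\Omega)$, accuracy $\epsilon$ in $W_2$ requires $k\gtrsim\epsilon^{-2d/(d+2)}$ when $\sigma=0$. For every $\sigma>0$ it is achieved with $k=1$.

## 4 Discussion

The number of features limits what an MVNN knows about the population at one instant. In the presence of noise, it places no limit on the finite-time dynamics that the network can approximate. Diffusions coupled through one order parameter are dense, in the sense of $D_K$, among all Lipschitz McKean–Vlasov diffusions with the same noise.

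Theorem 2.1 concerns expressivity. Its interaction networks have large, rapidly oscillating outputs, and we give no useful bound on their size or on the number of particles needed to simulate them. The trade-off between $k$ and the Lipschitz constants of the networks is a natural next question. Two further cases remain open: whether Theorem 2.1(ii) holds for $d=1$, and the exact exponent in Theorem 3.1 for $p<\infty$, which we only locate between $1/d$ and $1/d+1/p$.

## Appendix A: Auxiliary Lemmas

In this appendix $K\subset\mathcal P_2$ is compact. A subset of $\mathcal P_2$ is relatively compact exactly when $|x|^2$ is uniformly integrable over it. Let $\mathcal Y_M$ be the class of processes
$$
Y_t=\xi+\int_0^t\beta_s\,ds+\sigma B_t,
$$
where $\mathrm{Law}(\xi)\in K$ and $\beta$ is progressively measurable with $|\beta|\le M$. The closure $\mathcal C_M$ of $\{\mathrm{Law}(Y_t):Y\in\mathcal Y_M,\ t\le T\}$ is then compact in $\mathcal P_2$.

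**Lemma A.1 (Stability).** *Let $b$ satisfy (3), let $b'$ be a Lipschitz drift, and put $Y=X^{b',\mu}$ and $\nu_t=\mathrm{Law}(Y_t)$. For $\tau\le T$,*
$$
\|Y-X^{b,\mu}\|_\tau\le e^{2LT}\Big\|\int_0^\cdot(b'-b)(Y_s,\nu_s)\,ds\Big\|_\tau .
$$
*The same holds with the essential supremum in place of the $L^2$ norm.*

*Proof.* Put $e(t)=\|Y-X^{b,\mu}\|_t$. Since $W_2(\nu_t,\mu_t^b)\le e(t)$, for $t\le\tau$ the quantity $e(t)$ is at most the norm on the right plus $2L\int_0^te(s)\,ds$. Apply Grönwall's lemma. The argument for the essential supremum is identical. ∎

We use a partition-of-unity discretization as in [1, Appendix C]. For $0<h\le1\le R$, choose Lipschitz functions $f_1,\dots,f_n\ge0$, with $n\le C_d(R/h)^d$, such that $f_i$ is supported within distance $h$ of a point $c_i$, and $\sum f_i\le1$ with equality on $\{|x|\le R\}$. On $\Sigma=\{q\in[0,1]^n:\sum q_i\le1\}$, define
$$
\pi(q)=\sum_iq_i\delta_{c_i}+\Big(1-\sum_iq_i\Big)\delta_0 .
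$$
Sending $x$ to $c_i$ with probability $f_i(x)$, and to $0$ otherwise, gives
$$
W_2\big(\mu,\pi(\langle f,\mu\rangle)\big)\le h+\mathrm{tail}_R(\mu),\qquad \mathrm{tail}_R(\mu)^2=\int_{|x|>R}|x|^2\,d\mu.\tag{5}
$$

**Lemma A.2 (Finitely Many Features).** *Every Lipschitz drift $b$ is a $D_K$-limit of drifts $b'(x,\mu)=H(x,\langle f,\mu\rangle)$, where $f$ is as above and $H$ is bounded, Lipschitz, and zero for $|x|\ge2R$.*

*Proof.* Approximate the continuous function $b(x,\pi(q))$ within $h$ on $\{|x|\le2R\}\times\Sigma$ by a bounded Lipschitz function. Obtain $H$ by multiplying it by a Lipschitz cutoff with values in $[0,1]$, equal to one for $|x|\le R$ and zero for $|x|\ge2R$. By (5),
$$
|b'-b|(x,\mu)\le(1+L)h+L\,\mathrm{tail}_R(\mu)+\mathbf 1_{|x|>R}\,|b(x,\mu)|.\tag{6}
$$
Hence $|b'(x,\mu)|\le C(1+|x|+W_2(\mu,\delta_0))$ uniformly in $h$ and $R$. Grönwall's lemma, applied first to second moments and then pathwise, gives
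$$
\sup_{t\le T}|X^{b',\mu}_t|\le C\Big(1+|\xi|+\sigma\sup_{t\le T}|B_t|\Big),\tag{7}
$$
with $C$ independent of $h$, $R$ and $\mu\in K$. The squares of the right side are uniformly integrable. So the right side of (6), evaluated along $X^{b',\mu}$, tends to zero in $L^2$ as $h\to0$ and $R\to\infty$, uniformly in $t$ and $\mu$. Apply Lemma A.1. ∎

**Lemma A.3 (ReLU Networks).** *Every $\hat b\in\mathcal M_1$ with bounded $F$ is a $D_K$-limit of ReLU MVNNs with one feature.*

*Proof.* Cut off $F$ and $g$ outside large cubes and interpolate on fine triangulations. This gives continuous piecewise affine maps $F_j\to F$ and $g_j\to g$, converging locally uniformly, with $|F_j|\le M:=\|F\|_\infty$ and $|g_j(x)|\le C(1+|x|)$. A continuous piecewise affine map with finitely many pieces is a ReLU network [15, Theorem 2.1].

The corresponding solutions lie in $\mathcal Y_M$, and $\langle g_j,\cdot\rangle\to\langle g,\cdot\rangle$ uniformly on $\mathcal C_M$. Thus the drifts converge uniformly on $\{|x|\le R\}\times\mathcal C_M$ for each $R$. They are bounded by $M$ and $\mathcal C_M$ is tight, so Lemma A.1 gives the claim. ∎

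**Lemma A.4 (Noise Averages Thin Stripes).** *Let $\sigma>0$. Let $\phi$ be smooth and $1$-periodic with mean one, and put $\phi_\eta(x)=\phi(x_1/\eta)$. Let $v(t,x)$ be continuous, bounded by $A$, and $A$-Lipschitz in $x$. For $Y\in\mathcal Y_M$ set $U_t=(\phi_\eta(Y_t)-1)\,v(t,Y_t)$. For each $t_0>0$,*
$$
\sup_{t_0\le t\le T}|\mathbb EU_t|\to0\quad\text{and}\quad\Big\|\int_0^\cdot U_s\,ds\Big\|_T\to0\qquad\text{as }\eta\to0,
$$
*uniformly over all such $v$ and $Y$.*

*Proof.* We may take $v$ scalar. Let $h=\eta^{4/3}$ and $t\ge h$. In $\mathbb E[U_t\mid\mathcal F_{t-h}]$, replacing $v(t,Y_t)$ by $v(t,Y_{t-h})$ costs $O(\sqrt h)$. Replacing $\phi_\eta(Y_t)$ by $\phi_\eta(Y_{t-h}+\sigma(B_t-B_{t-h}))$ costs $O(h/\eta)$. Since $\phi-1$ has a bounded primitive, Gaussian integration by parts bounds the remaining expression by $O(\eta/\sqrt h)$. Therefore
$$
|\mathbb E[U_t\mid\mathcal F_{t-h}]|\le C\eta^{1/3},
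$$
which proves the first claim.

It also gives $|\mathbb E[U_sU_t]|\le C\eta^{1/3}$ for $s\le t-h$, so $\mathbb E|\int_0^tU_s\,ds|^2\le C\eta^{1/3}$ for every $t$. Since $U$ is bounded, comparison with a uniform grid of $J$ times yields $\|\int_0^\cdot U_s\,ds\|_T\le C(\sqrt J\eta^{1/6}+1/J)$. Let $\eta\to0$ and then $J\to\infty$. ∎

## Appendix B: Proof of Proposition 2.2

Since $z$ and $a$ are Lipschitz, (H2) allows us to decrease $\epsilon$ so that, for $\mu\in K$ and $t\le T$,
$$
W_2(\nu,\mu_t^{\bar b})\le\epsilon\ \text{ and }\ z(\nu)\ge z_2\quad\Longrightarrow\quad a(\nu)\ge\tfrac32a_0.\tag{8}
$$
Fix $\gamma\in(0,1]$ with $\gamma\varrho\le1/2$.

**Step 1: expansion of $G$.** The span of the functions $r\mapsto(1+\lambda\cdot r)^{-1}$, $|\lambda|\le\gamma$, is dense in $C(Q)$. Indeed, as in [16], its closure contains all derivatives in $\lambda$ at $\lambda=0$, and these are nonzero multiples of all the monomials in $r$.

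Approximate $G$ uniformly by $\sum_lG(x,z,r^l)\zeta_l(r)$, where $(\zeta_l)$ is a fine partition of unity on $Q$ with nodes $r^l$. Then approximate each $\zeta_l$ from the span above. We obtain vectors $\lambda^1,\dots,\lambda^J$ of norm at most $\gamma$ and fields $V_j$ such that
$$
\Big|G(x,z,r)-\sum_{j=1}^J\frac{V_j(x,z)}{1+\lambda^j\cdot r}\Big|\le\gamma\qquad\text{for all }x,z,r.\tag{9}
$$
Each $V_j$ is a finite linear combination of the fields $G(\cdot,\cdot,r^l)$. It is therefore bounded, Lipschitz, orthogonal to $\nabla g$, and zero for $z\le z_2$.

**Step 2: the interaction function.** Choose smooth $1$-periodic functions $\beta_1,\dots,\beta_J\ge0$ with mean one and disjoint supports. Choose a smooth $1$-periodic $\Lambda:\mathbb R\to\mathbb R^n$ with $|\Lambda|\le\gamma$ and $\Lambda=\lambda^j$ on the support of $\beta_j$. For a large frequency $\omega$, set
$$
F(x,z)=u(x)+\sum_{i}\Lambda_i(\omega z)\,w_i(x)+\sum_{j}\beta_j(\omega z)\,V_j(x,z).
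$$
This function is Lipschitz, and it is bounded independently of $\omega$.

Let $\mu\in K$, $Y=X^{\hat b,\mu}$ and $\nu_t=\mathrm{Law}(Y_t)$. Write $z_t,a_t,m_t,r_t$ for the values of (4) at $\nu_t$, and put $\theta_t=\omega z_t$. Since $F$ is bounded, $z_t$, $a_t$ and $r_t$ are $\frac12$-Hölder in $t$, uniformly in $\omega$ and $\mu$. Itô's formula and $V_j\cdot\nabla g=0$ give
$$
\dot z_t=a_t+\Lambda(\theta_t)\cdot m_t.\tag{10}
$$

**Step 3: averaging.** Let $\tau$ be the largest time in $[0,T]$ with $\|Y-X^{\bar b,\mu}\|_\tau\le\epsilon$. This time is deterministic. Put $h=\omega^{-1/2}$ and consider an interval $I=[s,s+h]\subset[0,\tau]$. Below, $o(1)$ refers to $\omega\to\infty$ with $\gamma$ fixed, uniformly in $\mu$ and $I$. We claim that
$$
\Big|\int_I(\hat b-\bar b)(Y_t,\nu_t)\,dt\Big|\le h\Big(C_0\gamma+o(1)+C_\gamma\sup_{t\in I}|Y_t-Y_s|\Big),\tag{11}
$$
where $C_0$ is independent of $\gamma$, and neither constant depends on $\omega$, $\mu$ or $I$.

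The probes $\sum_i\Lambda_iw_i$ contribute at most $h\gamma\sum_i\|w_i\|_\infty$. If $z_t\le z_2$ throughout $I$, then $G$ and all $V_j$ vanish there, and (11) follows.

Otherwise, (8) and the Hölder bound show that $a_t\ge a_0$ throughout $I$, provided $\omega$ is large. Then $m_t=a_tr_t$, and (10) becomes
$$
\dot\theta_t=\omega a_t\big(1+\Lambda(\theta_t)\cdot r_t\big)=(1+o(1))\,\omega a_s\big(1+\Lambda(\theta_t)\cdot r_s\big).
$$
In particular, $\theta$ increases over $I$ by an amount $\Theta\ge a_0\omega h/2$, which tends to infinity. Changing variables from $t$ to $\theta$, we get for each $\beta\in\{1,\beta_1,\dots,\beta_J\}$
$$
\int_I\beta(\theta_t)\,dt=(1+o(1))\,\frac{\Theta}{\omega a_s}\int_0^1\frac{\beta(\theta)\,d\theta}{1+\Lambda(\theta)\cdot r_s}.
$$
Dividing by the case $\beta=1$ gives
$$
\frac1h\int_I\beta_j(\theta_t)\,dt=\frac{N_s}{1+\lambda^j\cdot r_s}+o(1),\qquad N_s=\Big(\int_0^1\frac{d\theta}{1+\Lambda(\theta)\cdot r_s}\Big)^{-1},
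$$
and $|N_s-1|\le\gamma\varrho$. Now freeze the arguments of $V_j$ and $G$ at time $s$. This costs at most $h(o(1)+C_\gamma\sup_I|Y_t-Y_s|)$. Combining the last display with (9) proves (11).

**Step 4: conclusion.** Sum (11) over consecutive intervals. An incomplete final interval contributes at most $C_\gamma h$, and $\sup_I|Y_t-Y_s|$ has $L^2$ norm at most $C_\gamma\sqrt h$. If $\bar L$ is the Lipschitz constant of $\bar b$, Lemma A.1 yields
$$
\|Y-X^{\bar b,\mu}\|_\tau\le e^{2\bar LT}\big(C_0T\gamma+o(1)\big).
$$
Choose $\gamma$ and then $\omega$ so that the right side is at most $\epsilon/2$ for all $\mu\in K$. The left side is continuous in $\tau$, so maximality forces $\tau=T$. ∎

## Appendix C: Proof of Theorem 2.1(i)

By Lemma A.2 we may assume $b(x,\mu)=H(x,\langle f,\mu\rangle)$. By Proposition 2.2 and Lemma A.3, it suffices to find drifts $\bar b$ satisfying (H1) and (H2) with $D_K(b,\bar b)$ arbitrarily small.

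Fix smooth $1$-periodic functions $\psi,\chi\ge0$ with mean one and disjoint supports. Put $M=\|H\|_\infty\|\chi\|_\infty$, and let $0<\alpha<\min\{T,1/4\}$.

**Step 1: the clock.** Choose $R$ so large that $f$ and $H$ vanish for $x_1\ge R$, and that $f_0(x)=\min\{1,(R-x_1)_+\}$ satisfies $\langle f_0,\nu\rangle\ge1-\alpha$ on $\mathcal C_M$. Let $g_0(x)=\Gamma(x_1)$, where $\Gamma$ is the smooth function with $\Gamma=0$ on $(-\infty,R]$ and $\Gamma''(R+s)=e^{-s-1/s}$ for $s>0$.

Choose $R_0$ with $\mu(|x|\le R_0)\ge1/2$ for all $\mu\in K$. For $Y\in\mathcal Y_M$ and $t\in[\alpha,T]$, independence of $\xi$ and $B$ gives
$$
\mathbb Eg_0(Y_t)\ge\tfrac12\,\Gamma(R+1)\,\mathbb P\big(\sigma B^1_\alpha\ge R+1+R_0+MT\big)=:5z_0>0.\tag{12}
$$
Every measure in the compact set $\{\nu\in\mathcal C_M:\langle g_0,\nu\rangle\ge z_0\}$ charges $\{x_1>R\}$, where $\Delta g_0>0$. Hence there is $a_0>0$ such that
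$$
\nu\in\mathcal C_M,\ \langle g_0,\nu\rangle\ge z_0\quad\Longrightarrow\quad\tfrac{\sigma^2}2\langle\Delta g_0,\nu\rangle\ge3a_0.\tag{13}
$$

**Step 2: the stripes.** By Lemma A.4, choose $\eta$ such that every $Y\in\mathcal Y_M$, with laws $\nu_t$, satisfies
$$
|\langle f_i\psi_\eta,\nu_t\rangle-\langle f_i,\nu_t\rangle|\le\alpha\qquad(0\le i\le n,\ \alpha\le t\le T)\tag{14}
$$
and
$$
\Big\|\int_0^\cdot\big(\chi_\eta(Y_t)-1\big)\,b(Y_t,\nu_t)\,dt\Big\|_T\le\alpha.\tag{15}
$$

**Step 3: the feature.** Let $g_1(x)=\int_0^{x_1}\psi(s/\eta)\,ds$. Choose $\kappa>0$ so small that $\kappa|\langle g_1,\nu\rangle|\le z_0$ on $\mathcal C_M$ and $\kappa\frac{\sigma^2}2\|\Delta g_1\|_\infty\le a_0$. In (4), take
$$
g=g_0+\kappa g_1,\qquad u=0,\qquad w_i=\kappa^{-1}f_i\,e_1\quad(0\le i\le n).
$$
Since $f_i\nabla g_0=0$, we have $m_i(\nu)=\langle f_i\psi_\eta,\nu\rangle$.

Put $A=\max\{a_0,\sup a\}$. Let $\vartheta:\mathbb R\to[0,1]$ be Lipschitz, zero for $z\le3z_0$ and one for $z\ge4z_0$. Define
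$$
G(x,z,r)=\vartheta(z)\,\chi_\eta(x)\,H\Big(x,\frac{(r_1,\dots,r_n)}{\max\{r_0,1/(2A)\}}\Big).
$$
Wherever $G\ne0$ we have $x_1<R$ and $\psi_\eta(x)=0$, so $\nabla g(x)=0$. This proves (H1).

Since $|\bar b|\le M$, the solution $Y=X^{\bar b,\mu}$ belongs to $\mathcal Y_M$ for each $\mu\in K$. If its law satisfies $z(\nu_t)\ge2z_0$, then $\langle g_0,\nu_t\rangle\ge z_0$, and (13) gives $a(\nu_t)\ge2a_0$. Thus (H2) holds with $z_1=2z_0$ and $z_2=3z_0$.

**Step 4: the error.** Let $t\ge\alpha$. By (12), $z(\nu_t)\ge4z_0$, so $\vartheta(z(\nu_t))=1$. By (14), $|m_0(\nu_t)-1|\le2\alpha\le1/2$, so $r_0(\nu_t)\ge1/(2A)$. The speed of the clock therefore cancels, and the second argument of $H$ equals $(m_1,\dots,m_n)/m_0$. Using (14) again,
$$
|\bar b(x,\nu_t)-\chi_\eta(x)\,b(x,\nu_t)|\le C\alpha,
$$
where $C$ depends only on $H$, $f$ and $\chi$. For $t<\alpha$ the left side is at most $2M$. Together with (15) and Lemma A.1, this gives
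$$
D_K(b,\bar b)\le e^{2LT}(CT+2M+1)\,\alpha .
$$
Since $\alpha$ is arbitrary, the proof is complete. ∎

## Appendix D: Proof of Theorem 2.1(ii)

By Lemma A.2 we may assume that $|b|\le M$ and that (3) holds with $W_1$. As before, it suffices to construct $\bar b$ satisfying (H1) and (H2) and close to $b$. Fix $\alpha\in(0,1)$.

**Step 1: the drift as a function of the initial law.** Coupling the initial laws and applying Grönwall's lemma gives
$$
W_1(\mu^b_t,\nu^b_s)\le e^{2LT}W_1(\mu,\nu)+M|t-s|.
$$
Take $f$ and $\pi$ as in (5). For $t\in[0,T]$ and $q\in\Sigma$, put $V(t,x,q)=b(x,\pi(q)^b_t)$, and extend $V$ to all $(t,q)$ by nearest-point projection. Then $V$ is Lipschitz, bounded by $M$, and $L$-Lipschitz in $x$. By (5), for a sufficiently fine discretization there is $\alpha'\in(0,1)$ such that, for $\mu\in K$ and $t\le T$,
$$
|z-t|+|r-\langle f,\mu\rangle|\le\alpha'\quad\Longrightarrow\quad\sup_x|V(z,x,r)-b(x,\mu_t^b)|\le\alpha.\tag{16}
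$$

**Step 2: the clock.** Choose $\rho<1/4$ so that a ball of radius $2\rho$ has volume less than $\alpha$. Let $\phi$ be smooth, $\mathbb Z^d$-periodic, and supported in the open balls of radius $\rho$ around $\mathbb Z^d$. Choose it so that $\phi$ has mean zero and $|\nabla\phi|^2$ has mean one. For $\kappa>0$ and $0<\eta\le\alpha$, take in (4)
$$
g(x)=\kappa^{-1}\phi(x/\eta),\qquad u(x)=\kappa\eta\,(\nabla\phi)(x/\eta),\qquad w_i=f_iu,\qquad a_0=\tfrac14 .
$$
Then $u\cdot\nabla g=|\nabla\phi|^2(x/\eta)$.

A bounded periodic function of $x/\eta$ converges weak-$*$ to its mean as $\eta\to0$, and the convergence is uniform against relatively compact subsets of $L^1$. Hence, for fixed $\kappa$ and uniformly over $\mu\in K$,
$$
z(\mu)\to0,\qquad a(\mu)\to1,\qquad m(\mu)\to\langle f,\mu\rangle.\tag{17}
$$
For the same reason, the set $E_1=\{x:\mathrm{dist}(x,\eta\mathbb Z^d)\le2\rho\eta\}$ satisfies $\mu(E_1)\le\alpha$ on $K$ when $\eta$ is small.

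Call the closed balls of radius $\rho\eta$ around $\eta\mathbb Z^d$ the *cages*. Let $G$ be any bounded Lipschitz function that vanishes when $x$ is in a cage. Then (H1) holds. The drift $\bar b$ vanishes on the boundaries of the cages, so no particle enters or leaves one. A particle inside a cage moves with velocity $u$, hence by at most $C\kappa\eta$.

The integrands defining $a$ and $m$ vanish outside the cages and are $(C/\eta)$-Lipschitz. Thus $a$ and $m$ change by at most $C\kappa$ along the flow, with $C$ independent of $\kappa$, $\eta$ and $G$. Writing $z_t,a_t,r_t$ for the values at $\mu^{\bar b}_t$, we also have $\dot z_t=a_t$. By (17), we can choose $\kappa$ and then $\eta$ such that
$$
a_t\ge\tfrac12,\qquad |z_t-t|+|r_t-\langle f,\mu\rangle|\le\alpha'\tag{18}
$$
for all $\mu\in K$, all $t\le T$, and every such $G$.

**Step 3: flowing around the cages.** Let $0<s<\rho\eta$. Choose a smooth diffeomorphism $\Psi$ that commutes with translations by $\eta\mathbb Z^d$, is the identity outside $E_1$, and shrinks each cage radially into the concentric ball of radius $s$. Then $|\Psi(x)-x|\le\eta$.

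Let $\zeta:\mathbb R^d\to[0,1]$ be Lipschitz, zero within distance $s$ of $\eta\mathbb Z^d$, and one at distance at least $2s$. Let $\vartheta:\mathbb R\to[0,1]$ be Lipschitz, zero for $z\le-2$ and one for $z\ge-1$. Define
$$
G(x,z,r)=\vartheta(z)\,\zeta(\Psi(x))\,D\Psi(x)^{-1}\,V(z,\Psi(x),r).
$$
This function is bounded and Lipschitz, and it vanishes on the cages. So (18) holds, and (H2) follows with $z_1=-3$ and $z_2=-2$.

Let $Y=X^{\bar b,\mu}$. For a particle outside the cages,
$$
\frac d{dt}\Psi(Y_t)=\zeta(\Psi(Y_t))\,V(z_t,\Psi(Y_t),r_t).\tag{19}
$$
Consequently every particle, caged or not, satisfies $|Y_t-\xi|\le MT+2\eta$.

**Step 4: the error.** Let $Z_t(x)$ be the flow of $\dot Z=V(z_t,Z,r_t)$. By (16) and (18),
$$
|Z_t(\xi)-X_t^{b,\mu}|\le\alpha Te^{LT}.
$$
Choose $R_0$ so that $E_2=\{|x|>R_0\}$ has $\mu(E_2)\le\alpha$ on $K$. Let $E_3$ be the set of $x\notin E_2$ for which $Z_t(x)$ comes within $2s$ of $\eta\mathbb Z^d$ at some $t\le T$.

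If $x\in E_3$, then at one of the times $0,s,2s,\dots$ the point $Z_t(x)$ is within $(M+2)s$ of a lattice point. The number of lattice points that can occur is bounded independently of $s$ and $\mu$. Since $Z_t^{-1}$ is $e^{LT}$-Lipschitz, the Lebesgue measure of $E_3$ is at most $C(T/s+1)s^d$. This tends to zero with $s$ because $d\ge2$. The densities in $K$ are uniformly integrable, so we may fix $s$ with $\mu(E_3)\le\alpha$ for all $\mu\in K$.

If $\xi\notin E_1\cup E_2\cup E_3$, then $\Psi(\xi)=\xi$ and $Z_t(\xi)$ solves (19). By uniqueness $\Psi(Y_t)=Z_t(\xi)$, so $|Y_t-Z_t(\xi)|\le\eta\le\alpha$. For the remaining particles we use the displacement bound from Step 3. Therefore
$$
D_K(b,\bar b)^2\le\alpha^2(1+Te^{LT})^2+3\alpha(2MT+2)^2,
$$
which is arbitrarily small. ∎

## Appendix E: Proof of Proposition 2.3

Let $\rho_0$ be the standard Gaussian density. Choose $f_1,\dots,f_{k+1}\in C_c^\infty(\mathbb R^d)$ that are orthonormal and have mean zero in $L^2(\rho_0)$. Let $Q\subset\mathbb R^{k+1}$ be a closed ball around $0$, so small that $|q\cdot f|\le1/2$ for $q\in Q$. The densities $\rho_q=(1+q\cdot f)\rho_0$, $q\in Q$, form a compact set $K\subset\mathcal P_2$ and satisfy $\langle f,\rho_q\rangle=q$.

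Let $q(\mu)$ be the projection of $\langle f,\mu\rangle$ onto $Q$, and put
$$
b(x,\mu)=\tfrac{\sigma^2}2\nabla\log\rho_{q(\mu)}(x).
$$
This drift is Lipschitz, and every $\rho_q$ is stationary for (1).

Given $\hat b\in\mathcal M_k$, the map $q\mapsto\langle g,\rho_q\rangle$ is affine from $\mathbb R^{k+1}$ to $\mathbb R^k$. So there is $q\in\partial Q$ with $\hat b(\cdot,\rho_q)=\hat b(\cdot,\rho_{-q})$. Since $\rho_{\pm q}\ge\rho_0/2$,
$$
\mathcal J_{\rho_q}(\hat b)+\mathcal J_{\rho_{-q}}(\hat b)\ge\frac T4\int|b(x,\rho_q)-b(x,\rho_{-q})|^2\rho_0(x)\,dx .
$$
The right side is continuous in $q$. It is positive on $\partial Q$, because distinct smooth positive densities have distinct logarithmic gradients. Its minimum over $\partial Q$ is therefore positive and independent of $\hat b$. ∎

## Appendix F: Proof of Theorem 3.1

**Part (a).** Use the drifts $b'$ of Lemma A.2 with $K=\mathcal P(\Omega)$. By (7), their trajectories stay in a ball independent of $h$ and $R$. Fix $R\ge1$ larger than its radius. Then (6) gives $|b'-b|\le(1+L)h$ along these trajectories, and the second form of Lemma A.1 bounds the $W_\infty$ error by $Ch$. For $k\ge C_dR^d$, take $h=R(C_d/k)^{1/d}$, so that at most $k$ features are used. For smaller $k$, take $\hat b=0$ and enlarge $C$.

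**Part (b).** We use Horn's fixed point theorem for flows [17]:

> Let $\Phi_t$ be a continuous flow on a Banach space. Let $S_0\subset S_1\subset S_2$ be convex, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Suppose that $\Phi_t(S_1)\subset S_2$ for $0\le t\le T$ and $\Phi_T(S_1)\subset S_0$. Then some point of $S_0$ is fixed by $\Phi_t$ for all $t\ge0$.

**Step 1: the drift.** For $j\ge1$, let $h_j=2^{-j}$, and let $\pi_j$ be the uniform measure on the $2^{jd}$ centers of the dyadic subcubes of $\Omega$ of side $h_j$.

The $1$-Lipschitz function $x\mapsto\mathrm{dist}(x_1,h_j(\mathbb Z+\frac12))$ vanishes on the support of $\pi_j$. For $l>j$ it is affine on each dyadic cube of side $h_l$, so its integral against $\pi_l$ equals its Lebesgue mean $h_j/4$. Thus $W_1(\pi_j,\pi_l)\ge h_j/4$. With
$$
s_j(\mu)=W_1(\mu,\pi_j)/h_j,
$$
it follows that the sets $\{s_j\le1/8\}$ are pairwise disjoint.

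Let $v$ be the $1$-periodic function with $v(s)=s$ on $[-\frac14,\frac14]$ and $v(s)=\frac12-s$ on $[\frac14,\frac34]$. Put $v_j(x)=h_j\big(v(x_1/h_j),\dots,v(x_d/h_j)\big)$. Choose Lipschitz functions $A_1,A_2:[0,\infty)\to[0,1]$ such that:

- $A_1=1$ on $[0,\frac1{64}]$ and $A_1=0$ on $[\frac1{32},\infty)$;
- $A_2=1$ on $[\frac1{32},\frac3{32}]$ and $A_2=0$ outside $(\frac1{64},\frac18)$.

Define
$$
b^\dagger(x,\mu)=\sum_{j\ge1}\Big[A_1(s_j(\mu))\,v_j(x)+A_2(s_j(\mu))\,h_je_1\Big].
$$
Since $|v_j|\le\sqrt d\,h_j$, the summands are bounded and Lipschitz with respect to $x$ and $W_1$, uniformly in $j$. At most one is nonzero at each $\mu$. Hence $b^\dagger$ is bounded and Lipschitz.

Fix $\hat b\in\mathcal M_k$, and let $\epsilon$ be its $W_p$ error, maximized over $\mu\in\mathcal P(\Omega)$ and $t\le T$. Let $j$ be the least index with $n:=2^{jd}\ge2(k+1)$, so that $n\le2^{d+2}k$. Put $h=h_j=n^{-1/d}$ and $\ell=h/64$. We may assume
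$$
\epsilon':=n^{1/p}\epsilon\le\tfrac12(1-e^{-T})\,\ell,\tag{20}
$$
since otherwise the claimed bound already holds.

**Step 2: the MVNN has an equilibrium.** Let $c^1,\dots,c^n$ be the atoms of $\pi_j$. For a configuration $\mathbf x=(x^1,\dots,x^n)$, write $\|\mathbf x-\mathbf c\|=\max_i|x^i-c^i|$. If $\|\mathbf x-\mathbf c\|\le\ell$, its empirical measure has $s_j\le1/64$, and the true particle trajectories are
$$
x^i(t)=c^i+e^{-t}(x^i-c^i).
$$

Let $\Phi_t$ be the flow on $\mathbb R^{nd}$ of $n$ particles of equal mass under $\hat b$. Optimal transport between two uniform $n$-point measures is achieved by a permutation. So for each $t\le T$, the points $\Phi_t(\mathbf x)^i$ can be matched to the points $x^i(t)$ with all distances at most $\epsilon'\le\ell$.

The closed balls of radius $2\ell$ around the $c^i$ are disjoint. By continuity in $t$, the $i$th particle stays in the $i$th ball, so the matching is the identity. Hence
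$$
\|\Phi_t(\mathbf x)-\mathbf c\|\le e^{-t}\|\mathbf x-\mathbf c\|+\epsilon'\qquad(t\le T).
$$
Let $S_1$ be the open ball of radius $\ell$ around $\mathbf c$. Let $S_0$ and $S_2$ be the concentric closed balls of radii $(1+e^{-T})\ell/2$ and $2\ell$. By (20), Horn's theorem applies. It gives points $y^i\in\Omega$ with $|y^i-c^i|\le\ell$ and
$$
F(y^i,z_*)=0\quad\text{for all }i,\qquad z_*=\frac1n\sum_ig(y^i).
$$

**Step 3: changing the masses.** Let $\nu^0=\frac1n\sum_i\delta_{y^i}$. By Carathéodory's theorem, there is a probability measure $\nu^1$ supported on at most $k+1\le n/2$ of the $y^i$ with $\langle g,\nu^1\rangle=z_*$. Every convex combination of $\nu^0$ and $\nu^1$ is supported on the $y^i$ and has feature $z_*$. It is therefore stationary for $\hat b$.

We have $s_j(\nu^0)\le1/64$. At least half of the $c^i$ lie at distance at least $h-\ell$ from the support of $\nu^1$, so $s_j(\nu^1)\ge63/128$. Some convex combination $\nu$ thus has $s_j(\nu)=1/16$.

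For $t\le1/32$, the translate of $\nu$ by $t\,h\,e_1$ has $s_j\in[\frac1{32},\frac3{32}]$, where $b^\dagger=h\,e_1$. These translates therefore form the true solution starting from $\nu$, while the MVNN solution stays at $\nu$. Comparing means gives
$$
\epsilon\ge h\min\{T,1/32\}\ge c\,k^{-1/d}\ge c\,k^{-1/d-1/p}.
$$
This proves (b). ∎
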